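\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example*}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BLT}{\mathsf{BLT}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\Apre}{A_{\mathsf{pre}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ha}{\hat\alpha}
\newcommand{\hl}{\hat\lambda}

\title{BLT Inversion Beyond Toeplitz Matrices:\\ Time-Varying Buffers and Optimal Streaming Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

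\begin{document}
\maketitle

\begin{abstract}
McMahan and Pillutla proved that a Buffered Linear Toeplitz (BLT) matrix with positive scales has a BLT inverse with negative scales and interlacing decays. We remove the Toeplitz assumption and let all $2d$ parameters change at every step. If $3d$ minors per step are uniformly positive, then the inverse has $d$ decoupled buffers with unique bounded parameters, the same sign pattern, and interlacing decay rates. We also determine which cases of the Toeplitz theorem survive small time-varying perturbations. Up to diagonal scaling, the enlarged class contains an exactly optimal factorization for private prefix sums. Inverse parameters for $n$ steps can be computed differentiably in $O(nd^2+d^3)$ operations, without finding roots.
\end{abstract}

\section{Introduction}

We study inverses of Buffered Linear Toeplitz (BLT) matrices~\cite{DMPST} whose parameters depend on time. Take scales $\alpha_t=(\alpha_{1,t},\dots,\alpha_{d,t})\in\R^d$ and decays $\lambda_t=(\lambda_{1,t},\dots,\lambda_{d,t})\in\R^d$ for $t\in\Z$. The \emph{time-varying BLT} $C=\BLT(\alpha,\lambda)$ of degree $d$ is
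\begin{equation}\label{eq:def}
C[j,k]=\begin{cases}
0,& j<k,\\
1,& j=k,\\
\sum_{i=1}^d\alpha_{i,k}\prod_{k<t<j}\lambda_{i,t},& j>k.
\end{cases}
\end{equation}
Constant parameters give the usual BLT. In general $C$ is not Toeplitz, but $y=Cx$ is still computed by $d$ decoupled buffers:
\[
y_t=x_t+\sum_{i=1}^d s_{i,t},\qquad s_{i,t+1}=\lambda_{i,t}s_{i,t}+\alpha_{i,t}x_t .
\]
Since $C$ is triangular, $C\inv$ is defined entrywise, and $C\inv[1{:}n,1{:}n]$ is the inverse of $C[1{:}n,1{:}n]$.

McMahan and Pillutla~\cite{MP} proved an inversion theorem for constant parameters and asked for the largest class that admits such a theorem. Our main result gives
\[
\BLT(\alpha,\lambda)\inv=\BLT(\ha,\hl),
\]
with uniqueness, signs and interlacing, on a class with $2d$ free parameters \emph{per step} instead of $2d$ in total. We then give a second parameterization of this class, which yields a maximality statement, and we show that an optimal privacy mechanism belongs to it.

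Section~\ref{sec:bg} recalls the privacy setting and introduces our hypothesis. The results are stated in Section~\ref{sec:main}, reduced to a few propositions in Section~\ref{sec:tools}, and proved in Section~\ref{sec:proofs}. Section~\ref{sec:algo} contains the algorithm.

\section{Background}\label{sec:bg}

To release $AG$ privately, for a workload $A\in\R^{n\times n}$ and a data stream $G$, the matrix mechanism factors $A=BC$ and outputs $B(CG+Z)$ with Gaussian noise $Z$; see~\cite{Denisov}. For invertible $C$ this equals $A(G+C\inv Z)$, so it is $C\inv$ that generates the noise. When each user participates once, the \emph{max loss} and the \emph{Frobenius loss} are
\[
\|B\|_{\mathsf{row}}\|C\|_{\mathsf{col}}\qquad\text{and}\qquad n^{-1/2}\|B\|_{\mathrm F}\|C\|_{\mathsf{col}},
\]
where $\|\cdot\|_{\mathsf{row}}$ and $\|\cdot\|_{\mathsf{col}}$ are the largest Euclidean row and column norms. The basic workload is the lower-triangular all-ones matrix $\Apre$. Gradient descent with learning rates $\eta_t>0$ has the workload $\Apre\diag(\eta)$.

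\paragraph{The Toeplitz Case}
The theorem we extend is the following~\cite[Theorem 1 and Corollary 13]{MP}. Suppose that the parameters are constant and satisfy
\begin{equation}\label{eq:MPhyp}
\alpha_i>0,\qquad \textstyle\sum_i\alpha_i<1,\qquad 1>\lambda_1>\dots>\lambda_d>0 .
\end{equation}
Then the inverse is a BLT with unique constant parameters, which satisfy
\begin{equation}\label{eq:MP}
\ha_i<0,\qquad \lambda_1>\hl_1>\lambda_2>\dots>\lambda_d>\hl_d>-1 .
\end{equation}
Moreover, $\hl_d$ has the sign of $1-\rho$, where $\rho=\sum_i\alpha_i/\lambda_i$.

The Toeplitz restriction has a cost. For $\Apre$, the best lower-triangular Toeplitz factorization has max loss $\frac1\pi\log n+1.066\ldots+o(1)$~\cite{DMPST,HKU}. The best factorization overall has max loss $\frac1\pi\log n+0.701\ldots+o(1)$~\cite{HKUU}.

\paragraph{Parameter Restrictions}
Write $\rho_t=\sum_i\alpha_{i,t}/\lambda_{i,t}$. It is not enough to impose \eqref{eq:MPhyp} and $\rho_t<1$ at each step. For instance, take decays $(0.9,0.1)$, scales $(0.01,0.05)$ at time $0$, and scales $(0.5,0.01)$ at time $1$. Then $C\inv[2,0]=0.51\cdot0.06-0.014>0$, which negative scales and positive decays cannot produce.

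We therefore use a condition that links nearby steps. Define
\[
H^e_r(t)=\det\big(C[t+e+a,\;t-b]\big)_{a,b=0}^{r-1}.
\]
We call $\BLT(\alpha,\lambda)$ \textbf{regular} if its parameters are bounded and
\begin{equation}\label{eq:regular}
\inf_{t\in\Z}H^e_r(t)>0\qquad\text{for } e\in\{0,1,2\}\text{ and } r\in[d].
\end{equation}
This condition is open under uniform perturbation of the parameters. For constant parameters, the $H^e_r$ are the Hankel determinants of the moment problem.

\paragraph{Notation Summary}
We write $[d]=\{1,\dots,d\}$, $\Lambda_t=\diag(\lambda_t)$ and $\hat\Lambda_t=\diag(\hl_t)$. The standard basis vectors are $e_i$, and $\one$ is the all-ones vector. The \emph{height} of a position $(j,k)$ is $j-k$. For sequences indexed by $\Z$, we write $a\succ b$ if all $a_t>0$ and there are $K$ and $\theta\in(0,1)$ with
\[
\prod_{t=k}^{j-1}\frac{|b_t|}{a_t}\le K\theta^{j-k}\qquad\text{for all } j>k .
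\]
This relation is transitive and asymmetric. For constants it means $a>|b|$. In such relations $\lambda_i$ stands for the sequence $(\lambda_{i,t})_t$.

\section{Main Results}\label{sec:main}

We begin with the inversion theorem.

\begin{theorem}\label{thm:main}
Let $\BLT(\alpha,\lambda)$ be regular of degree $d$. Then all $\alpha_{i,t}$ and $\lambda_{i,t}$ are positive, and there are bounded parameters $\ha,\hl$ of degree $d$ with
$\BLT(\alpha,\lambda)\inv=\BLT(\ha,\hl)$.
They are the only bounded ones, up to a permutation of $[d]$ that does not depend on $t$. With suitable numberings of the buffers, the following hold.
\begin{enumerate}[(a)]
\item For all $t$, we have $\ha_{i,t}<0$ for $i\in[d]$ and $\hl_{i,t}>0$ for $i<d$.
\item At each $t$, the last decay $\hl_{d,t}$ is positive if $\rho_t<1$, zero if $\rho_t=1$, and negative if $\rho_t>1$.
\item For $i<d$, we have $\lambda_i\succ\hl_i\succ\lambda_{i+1}$ and $\hl_i\succ\hl_{i+1}$. If $\rho_t\le1$ for all $t$, then also $\lambda_d\succ\hl_d$.
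\item If $(\alpha,\lambda)$ has period $P$, then so does $(\ha,\hl)$.
\end{enumerate}
\end{theorem}

\begin{example*}
Fix distinct $\theta_i>0$, and fix $a_i>0$ with $\sum_ia_i=1$. Let $h_t$ and $\rho_t$ be \emph{arbitrary} sequences in compact subsets of $(0,\infty)$ and $(0,1]$, respectively. Then
\[
\lambda_{i,t}=\exp(-\theta_ih_t),\qquad \alpha_{i,t}=\rho_ta_i\lambda_{i,t}
\]
defines a regular BLT. To see this, let $x_{t+1}-x_t=h_t$. Below the diagonal, $C$ agrees with the kernel $\rho_k\sum_ia_i\exp(-\theta_i(x_j-x_k))$. By Cauchy--Binet, the minors $H^e_r$ of this kernel are positive combinations of products of two determinants $\det(\exp(-\theta_iy_a))$, with the same $\theta_i$ and increasing $y_a$. These generalized Vandermonde determinants are nonzero and have equal signs. Raising the diagonal entry from $\rho_t$ to $1$ adds $(1-\rho_t)H^2_{r-1}(t-1)\ge0$ to $H^0_r(t)$. Compactness gives the uniform bound.
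\end{example*}

The example includes every constant BLT satisfying \eqref{eq:MPhyp} with $\rho\le1$. Thus Theorem~\ref{thm:main} with $P=1$ recovers the cases $\rho<1$ and $\rho=1$ of~\cite{MP}. Since regularity is open, it also covers part of the case $\rho>1$. That case cannot be extended in full, and the next result identifies the exceptions exactly.

\begin{theorem}\label{thm:sharp}
Let $\alpha,\lambda$ be constant parameters satisfying \eqref{eq:MPhyp}, and let $\ha,\hl$ be as in \eqref{eq:MP}.
\begin{enumerate}[(a)]
\item Suppose that $\hl_i+\hl_d\ne0$ for all $i<d$. Then every time-varying BLT whose parameters are uniformly close enough to $(\alpha,\lambda)$ has a BLT inverse whose parameters are uniformly close to $(\ha,\hl)$. Their signs are as in Theorem~\ref{thm:main}(a),(b).
\item Suppose that $\hl_i+\hl_d=0$ for some $i<d$. Replace the scales by $(1+(-1)^t\delta)\alpha$, with $\delta\neq0$ sufficiently small. Then the inverse has no bounded parameters of degree $d$ in which $d-1$ of the decay sequences are positive.
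\end{enumerate}
\end{theorem}

Part (b) occurs arbitrarily close to $\rho=1$. Take $\lambda=(\frac12,\frac\varepsilon2)$ and $\alpha=\frac{1+\varepsilon}2(1-\varepsilon^2,\varepsilon^2)$. Then $\hl_1+\hl_2=\sum_i(\lambda_i-\alpha_i)=0$ and $\rho=1+2\varepsilon-\varepsilon^3$. So the conclusion of Theorem~\ref{thm:main} fails if the bound $\rho_t\le1$ in the example is replaced by any larger constant.

\paragraph{Equivalent Parameterizations}
Let $\mathcal B^d_n$ be the set of sections $C[1{:}n,1{:}n]$ of regular BLTs of degree $d$ with all $\rho_t\le1$. We describe it in two other ways.

For $j>k$, the \emph{central minor} $\Delta(j,k)$ is the minor $H^e_r(t)$ with $e\in\{0,1\}$ whose far corner is $C[j,k]$. That is, $j=t+e+r-1$ and $k=t-r+1$. Orders $r\le d$ correspond to heights below $2d$. We set $\Delta(j,k)=1$ for $j\le k$.

Next, consider lattice paths on the positions $(j,k)$ with $j\ge k$. A step $(j-1,k)\to(j,k)$ has a given weight $w(j,k)$, and a step $(j,k)\to(j,k+1)$ has weight $1$. The weight of a path is the product over its steps. Let $\Path(w)[j,k]$ be the total weight of the paths from $(k,k)$ to $(j,j)$.

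Finally, call a family $\mathcal F$ of finite unit lower-triangular matrices \emph{inversion-closed} if every $C\in\mathcal F$ other than an identity satisfies
\begin{equation}\label{eq:closed}
C\inv=I-\begin{pmatrix}0&0\\ C'D&0\end{pmatrix}
\end{equation}
for some $C'\in\mathcal F$ of size one less and some positive diagonal matrix $D$. The sections of constant BLTs with \eqref{eq:MPhyp} and $\rho\le1$, together with the identities, form such a family. Indeed, take $D=gI$ with $g=\sum_i|\ha_i|$, and give $C'$ the nonzero decays $\hl_i$ and the scales $|\ha_i|\hl_i/g$.

\begin{theorem}\label{thm:equiv}
For an $n\times n$ unit lower-triangular matrix $C$, the following are equivalent:
\begin{enumerate}[(a),nosep]
\item $C\in\mathcal B^d_n$;
\item every block $C[t{+}1{:}n,1{:}t]$ has rank at most $d$, and the central minors are positive at heights below $2d$ and nonnegative at height $2d$;
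\item $C=\Path(w)$, where $w$ is positive at heights below $2d$, nonnegative at height $2d$, and zero above.
\end{enumerate}
The weights in (c) are unique. Furthermore, the largest inversion-closed family consists of the matrices $\Path(w)$ with $w$ positive up to some height $m\ge0$ and zero above it. In particular, every member of an inversion-closed family is an identity or lies in some $\mathcal B^d_n$.
\end{theorem}

When the degree is unrestricted, nothing is lost by choosing mechanisms from this class.

\begin{theorem}\label{thm:opt}
Let $n\ge2$. Consider either the max loss for $A=\Apre$, or the Frobenius loss for $A=\Apre\diag(\eta)$ with any positive $\eta$. The minimum over all real factorizations $A=BC$ is attained with $C=DC_0$, where $D$ is positive diagonal and $C_0\in\mathcal B^d_n$ for some $d\le n/2$.
\end{theorem}

The optimal noise $C_0\inv(D\inv Z)$ is therefore produced by decoupled buffers with negative scales and nonnegative decays.

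\paragraph{Comparison to Previous Literature}
The closest results are~\cite{MP} and \cite[Lemma 5.2 and Proposition 5.6]{DMPST}. They concern Toeplitz matrices, as do the classical theorems of Kaluza~\cite{Kaluza} and Horn~\cite{Horn} on reciprocal power series. The link between positive sums of exponentials and total positivity is also known for time-invariant systems~\cite{GS,GBS}.

Without the Toeplitz assumption, it is standard that inversion preserves the number of buffers~\cite{DV}. That argument gives coupled buffers, and decoupling them by an arbitrary time-dependent basis controls neither signs nor boundedness. Non-Toeplitz versions of Kaluza's theorem, such as~\cite{LTZ}, give the signs of the entries of the inverse. Theorem~\ref{thm:main} splits those entries into $d$ terms and controls the sign and the rate of each.

Several of our tools are borrowed. The path model is Flajolet's interpretation of continued fractions~\cite{Flajolet}, with position-dependent weights. Recovering weights from minors follows~\cite{FZ}, and central minors come from the theory of planar networks~\cite{CIM,KW}. Our diagonalization adapts the method of Gantmacher and Krein~\cite{GK}. It is a discrete analogue of the Floquet bundles of~\cite{CLM,FGW}, with transition matrices that may be singular or reverse orientation. The duality used for Theorem~\ref{thm:opt} is standard~\cite{Denisov,HKUU}, and square roots are represented by grids in~\cite{IDK}.

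\section{Technical Tools and Proof Outline}\label{sec:tools}

Generating functions are unavailable for non-Toeplitz matrices, so we work with state-space models. A \textbf{realization} of a unit lower-triangular matrix $C$ is a triple $(W_t,v_t,u)$ of $d\times d$ matrices and $d$-vectors with
\[
C[j,k]=u\T W_{j-1}\cdots W_{k+1}v_k\qquad(j>k).
\]
Thus $\BLT(\alpha,\lambda)$ has the realization $(\Lambda_t,\alpha_t,\one)$. Solving $y_t=x_t+u\T s_t$, $s_{t+1}=W_ts_t+v_tx_t$ for $x$ shows that $(W_t-v_tu\T,-v_t,u)$ realizes $C\inv$.

Let $O_t$ have the rows $u\T W_{t+a-1}\cdots W_t$, and let $R_t$ have the columns $W_{t-1}\cdots W_{t-b}v_{t-1-b}$, for $0\le a,b<d$. Then
\begin{equation}\label{eq:OR}
O_tR_t=\big(C[t+a,t-1-b]\big)_{a,b},\qquad O_{t+1}W_tR_t=\big(C[t+1+a,t-1-b]\big)_{a,b}.
\end{equation}
The next lemma is a uniform version of the usual equivalence of minimal realizations.

\begin{lemma}\label{lem:sim}
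Let $(W_t,v_t,u)$ and $(W'_t,v'_t,u')$ be bounded $d$-dimensional realizations of a matrix with $\inf_t|H^1_d(t)|>0$. Then there are matrices $T_t$, bounded and with bounded inverses, such that
\[
W_tT_t=T_{t+1}W'_t,\qquad v_t=T_{t+1}v'_t,\qquad u\T T_t=(u')\T .
\]
If both realizations are constant, so is $T_t$.
\end{lemma}
\begin{proof}
We have $O_tR_t=O'_tR'_t$, with determinant $H^1_d(t-1)$. All four factors are bounded, so they have bounded inverses. Put $T_t=O_t\inv O'_t=R_t(R'_t)\inv$. The first identity follows from the second formula in \eqref{eq:OR}. The others are the first column of $R_{t+1}=T_{t+1}R'_{t+1}$ and the first row of $O_tT_t=O'_t$.
\end{proof}

\paragraph{BLT to Tridiagonal Form}
Suppose that $w$ vanishes above height $2d$. For a fixed $t$, abbreviate
\[
p_a=w(t+a,t-a)\quad(1\le a\le d),\qquad q_a=w(t+a+1,t-a)\quad(0\le a<d).
\]
Put $g_t=q_0$. Define the tridiagonal $d\times d$ matrices $J_t$ and $\hat J_t$ by
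\begin{equation}\label{eq:J}
J_t[a,a]=q_{a-1}+p_a,\quad J_t[a,a+1]=1,\quad J_t[a+1,a]=p_aq_a,\qquad \hat J_t=J_t-g_te_1e_1\T .
\end{equation}
The entry $J_t[b,a]$ is the weight of the two-step paths from $(t+a-1,t-a)$ to $(t+b,t+1-b)$. Hence $(J_t,g_te_1,e_1)$ realizes $\Path(w)$, and $(\hat J_t,-g_te_1,e_1)$ realizes its inverse. In these coordinates, inversion changes one entry of the transition matrix.

We call such weights \textbf{admissible} if they are bounded, have a positive infimum over heights $1,\dots,2d-1$, and satisfy $\inf_t\det J_t>0$.

\begin{proposition}\label{prop:tri}
A BLT of degree $d$ with bounded parameters is regular if and only if it equals $\Path(w)$ for admissible weights. In that case its inverse also satisfies $\inf_t|H^1_d(t)|>0$.
\end{proposition}

\paragraph{Tridiagonal Form to Inverse BLT}
The main step is to diagonalize both $(J_t)$ and $(\hat J_t)$ and to compare the results.

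\begin{proposition}\label{prop:diag}
Let $w$ be admissible. There are bounded parameters with $\Path(w)=\BLT(\alpha,\lambda)$ and $\Path(w)\inv=\BLT(\ha,\hl)$, such that $\alpha,\lambda$ are positive and parts (a)--(c) of Theorem~\ref{thm:main} hold. Moreover, $1-\rho_t$ has the sign of $w(t+d,t-d)$.
\end{proposition}

\begin{proposition}\label{prop:unique}
Let $\BLT(\alpha,\lambda)$ have bounded parameters with $\lambda_1\succ\dots\succ\lambda_d$ and $\inf_t|H^1_d(t)|>0$. Then any other bounded parameters of degree $d$ for this matrix arise from a fixed permutation of $[d]$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:tri} gives admissible weights, and Proposition~\ref{prop:diag} gives parameters for the matrix and for its inverse. Proposition~\ref{prop:unique} applies to both. It shows that the former are the given parameters, renumbered, and that the latter are unique. For (d), shifting $(\ha,\hl)$ by $P$ gives bounded parameters for the same matrix, so the shift permutes the buffers. It preserves the order $\succ$, so this permutation is the identity.
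\end{proof}

The proof of Proposition~\ref{prop:diag} runs as follows.
\begin{itemize}
\item All minors of $J_t$ and $\hat J_t$ of order below $d$ are nonnegative, and those of long products are positive (Step 2).
\item For periodic sequences, Perron's theorem gives diagonalizing bases. They lie in a compact set that does not depend on the period (Step 3).
\item As $J_t$ is deformed into $\hat J_t$, the new rates cannot meet the old ones (Step 4).
\item This is recorded by sign conditions that survive as the period tends to infinity, and these conditions imply interlacing (Step 5).
\end{itemize}

\section{Full Proof Details}\label{sec:proofs}

\paragraph{Step 1: Weights and Central Minors}

\begin{lemma}\label{lem:weights}
Let matrices be indexed by $\Z$ or by $[n]$.
\begin{enumerate}[(a),nosep]
\item The central minors of $\Path(w)$ satisfy $\Delta(j,k)=\Delta(j-1,k+1)\prod_{l=k+1}^jw(l,k)$ for $j>k$.
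\item Let $C$ be unit lower-triangular. Suppose that its blocks $C[{>}t,{\le}t]$ have rank at most $d$ and that its central minors of height below $2d$ are nonzero. Then $C=\Path(w)$ for exactly one $w$ that vanishes above height $2d$, namely
\begin{equation}\label{eq:w}
w(j,k)=\frac{\Delta(j,k)\,\Delta(j-2,k+1)}{\Delta(j-1,k)\,\Delta(j-1,k+1)}\qquad(1\le j-k\le2d).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $e\in\{0,1\}$. By the Lindstr\"om--Gessel--Viennot lemma~\cite{GV}, $H^e_r(t)$ is the signed total weight of the systems of vertex-disjoint paths from the diagonal positions $t-b$ to the diagonal positions $t+e+a$, where $0\le a,b<r$. Each path meets the line $j+k=2t+e$, at one of the heights $e,e+2,\dots$. The path from $t-b$ meets it at height at most $e+2b$. By disjointness and induction on $b$, it meets it at exactly this height. The same holds for the path into $t+e+b$. So there is a single system, and its $b$th path runs straight from $(t-b,t-b)$ to $(t+e+b,t-b)$ and then straight to $(t+e+b,t+e+b)$. Removing the outermost path gives the formula.

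(b) Part (a) forces \eqref{eq:w}. With these weights, $\Path(w)$ and $C$ have the same central minors up to height $2d$. The realization \eqref{eq:J} shows that $\Path(w)$ also obeys the rank bound. We check by induction on the height that these data determine every entry.

If $j-k\le2d$, then $C[j,k]$ is the only entry of greatest height in $\Delta(j,k)$, and its cofactor is $\Delta(j-1,k+1)\ne0$. If $j-k>2d$, take the minor with rows $k+d+1,\dots,k+2d,j$ and columns $k,\dots,k+d$. It vanishes by the rank bound. Again $C[j,k]$ is its only entry of greatest height, and the cofactor is $\pm\Delta(k+2d,k+1)\neq0$.
\end{proof}

\paragraph{Step 2: Minors of the Tridiagonal Matrices}
Let $\mathcal J$ be the set of $d\times d$ tridiagonal matrices whose subdiagonal entries, superdiagonal entries, and principal minors of order below $d$ are positive. The determinant may have any sign. We write $W^{(r)}$ for the matrix of $r\times r$ minors of $W$, so that $(W_1W_2)^{(r)}=W_1^{(r)}W_2^{(r)}$.

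\begin{property}\label{pr:J}
\begin{enumerate}[(a)]
\item For admissible weights, the matrices $J_t(\tau)=J_t-\tau g_te_1e_1\T$, with $t\in\Z$ and $\tau\in[0,1]$, lie in a compact set $\mathcal K\subset\mathcal J$. Also, $\det\hat J_t=p_1\cdots p_d$.
\item Let $1\le r<d$. If $W\in\mathcal J$, then $W^{(r)}$ is nonnegative with positive diagonal. If $W$ is a product of at least $d^2$ members of $\mathcal J$, then all entries of $W^{(r)}$ are positive.
\end{enumerate}
\end{property}
\begin{proof}
(a) The leading principal minors of $\hat J_t$ satisfy $D_0=1$, $D_1=p_1$ and
$D_r=(q_{r-1}+p_r)D_{r-1}-p_{r-1}q_{r-1}D_{r-2}$. Hence $D_r=p_1\cdots p_r$.

One positive diagonal similarity makes all the $J_t(\tau)$, for this $t$, symmetric. After it, the leading block of size $d-1$ is positive definite for $\tau=1$, and hence for all $\tau\le1$. As $\det J_t>0$, the whole matrix is positive definite for $\tau=0$. A principal minor of a tridiagonal matrix factors over the maximal intervals of its index set. For a proper index set, each interval omits $d$ or omits $1$, and in both cases its factor is positive. So $J_t(\tau)\in\mathcal J$. By admissibility, this argument also applies on the compact closure of the set of tuples $(p,q,\tau)$.

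(b) Consider a minor with rows $i_1<\dots<i_r$ and columns $i'_1<\dots<i'_r$. Wherever $i_a\ne i'_a$, the submatrix is block triangular with $W[i_a,i'_a]$ as a diagonal block. So the minor is a product of off-diagonal entries and principal minors. It is therefore nonnegative, and it is positive if $\sum_a|i_a-i'_a|\le1$. Any two $r$-subsets of $[d]$ are joined by at most $d^2$ such moves.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tri}]
A BLT of degree $d$ obeys the rank bound of Lemma~\ref{lem:weights}, and bounded parameters give bounded minors $H^e_r$. By that lemma, \eqref{eq:regular} holds for $e=0,1$ if and only if the matrix is $\Path(w)$ for bounded weights that vanish above height $2d$ and have a positive infimum below height $2d$.

Assume this. For the realization $(J_t,g_te_1,e_1)$, the matrix $O_t$ is unit lower-triangular. The matrix $R_t$ is upper-triangular, and its diagonal entries are products of weights of height below $2d$. By \eqref{eq:OR}, $H^2_r(t-1)$ is the $r$th leading minor of $J_t$ times a factor lying between two positive constants. So \eqref{eq:regular} for $e=2$ implies $\inf_t\det J_t>0$, and the converse follows from Property~\ref{pr:J}(a). The same triangular structure for $(\hat J_t,-g_te_1,e_1)$ gives the claim about the inverse.
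\end{proof}

\paragraph{Step 3: Diagonalization of Periodic Sequences}
A flag $\mathcal X_1\subset\dots\subset\mathcal X_d$ with $\dim\mathcal X_r=r$ is \emph{positive} if, for each $r$, the $r\times r$ minors of a basis of $\mathcal X_r$ are nonzero and of one sign. Put $\epsilon_r=(-1)^{r(r-1)/2}$.

\begin{lemma}\label{lem:flags}
Let $\mathcal X$ and $\mathcal Y$ be positive flags of column vectors and of row vectors in $\R^d$. There is a unique invertible $S$ with first row $\one\T$ such that, for every $r$, the first $r$ columns of $S$ span $\mathcal X_r$ and the first $r$ rows of $S\inv$ span $\mathcal Y_r$. It depends continuously on the flags. The $r\times r$ minors of its first $r$ columns have sign $\epsilon_r$, and all entries of $S\inv e_1$ are positive.
\end{lemma}
\begin{proof}
Let the columns of $X$ and the rows of $Y$ be bases adapted to the flags. By Cauchy--Binet, the leading principal minors of $YX$ are nonzero, so there is a triangular factorization $YX=LU$. Then $S=XU\inv$ has inverse $L\inv Y$, and both have the required spans. The $i$th column of $S$ spans the line in $\mathcal X_i$ annihilated by $\mathcal Y_{i-1}$, so it is unique up to scale.

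Let $\sigma_r$ be the sign of the minors of $S[:,1{:}r]$, with $\sigma_0=1$. The minors of $S\inv[1{:}r,:]$ have the same sign, because the product of these two blocks is $I$. Applying Cauchy--Binet to
\[
(-1)^{i-1}S[1,i]=\det\left(\begin{pmatrix}e_1\T\\ S\inv[1{:}i{-}1,:]\end{pmatrix}S[:,1{:}i]\right)
\]
shows that the left side is nonzero with sign $\sigma_{i-1}\sigma_i$. By the transposed argument, the same holds for $(-1)^{i-1}S\inv[i,1]$. We may thus scale the columns so that $S[1,i]=1$. Then $\sigma_i=(-1)^{i-1}\sigma_{i-1}$, so $\sigma_i=\epsilon_i$, and $S\inv[i,1]>0$. Locally, $X$ and $Y$ can be chosen continuously, and every later operation is continuous.
\end{proof}

We call the matrices $S$ of Lemma~\ref{lem:flags} \emph{oriented}.

\begin{property}\label{pr:signs}
Let $W\in\mathcal J$ and let $S,S'$ be oriented. If $WS=S'\diag(\ell_1,\dots,\ell_d)$, then $\ell_1,\dots,\ell_{d-1}>0$ and $\ell_d$ has the sign of $\det W$.
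\end{property}
\begin{proof}
For $r<d$, the minors of the first $r$ columns of $WS$ have sign $\epsilon_r$, by Property~\ref{pr:J}(b). So do those of $S'$. Hence $\ell_1\cdots\ell_r>0$. For $r=d$, take determinants.
\end{proof}

\begin{property}\label{pr:periodic}
For every compact $\mathcal K\subset\mathcal J$, there is a compact set $\mathcal S$ of oriented matrices with the following property. If $W_t\in\mathcal K$ has period $P\ge d^2$, then there is a $P$-periodic sequence $S_t\in\mathcal S$ such that every $S_{t+1}\inv W_tS_t$ is diagonal. The columns of $S_t$ are eigenvectors of $M_t=W_{t+P-1}\cdots W_t$, for real eigenvalues $\mu_1>\dots>\mu_{d-1}>|\mu_d|$.
\end{property}
\begin{proof}
All $M_t$ have the same eigenvalues. Order them by decreasing modulus. For $r<d$, the matrix $M_t^{(r)}$ is positive, so Perron's theorem gives $\mu_1\cdots\mu_r>|\mu_1\cdots\mu_{r-1}\mu_{r+1}|$. This proves the claim about the eigenvalues.

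The minors of the first $r$ right eigenvectors form a right Perron vector of $M_t^{(r)}$, up to sign, and likewise on the left. So both eigenvector flags are positive, and the eigenvector matrix can be scaled to an oriented matrix $S_t$. Since $W_tM_t=M_{t+1}W_t$ and the eigenvalues are simple, $S_{t+1}\inv W_tS_t$ is diagonal.

There is a $c>0$ such that all minors of order below $d$ of all products of $d^2$ members of $\mathcal K$ lie in $[c,1/c]$. Each Perron vector above is the image of a nonnegative vector under such a matrix of minors. The ratios of its entries therefore lie in $[c^2,c^{-2}]$. The pairs of flags obeying these bounds form a compact set. Let $\mathcal S$ be its image under the continuous map of Lemma~\ref{lem:flags}.
\end{proof}

\paragraph{Step 4: Interlacing for Periodic Sequences}
Fix admissible weights, and let $\mathcal K$ and $\mathcal S$ be as in Properties~\ref{pr:J} and~\ref{pr:periodic}. Call $j\in[d]$ \emph{good} if $j<d$, or if $j=d$ and $\det\hat J_t\ge0$ for all $t$.

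In this step, fix $m\ge d^2$ and replace $(J_t,g_t)$ by the $2m$-periodic sequence that agrees with it for $-m\le t<m$. Applied to $J_t(\tau)$, Property~\ref{pr:periodic} gives bases $S_t(\tau)$, diagonal entries $\lambda_{i,t}(\tau)$, and eigenvalues $\mu_i(\tau)=\prod_{t=1}^{2m}\lambda_{i,t}(\tau)$. These are continuous in $\tau$ because the eigenvalues are simple. Define
\[
\alpha_t=g_tS_{t+1}(0)\inv e_1,\qquad \Gamma_t(\tau)=S_t(0)\inv S_t(\tau).
\]
The vector $\alpha_t$ is positive by Lemma~\ref{lem:flags}. Computing $S_{t+1}(0)\inv J_t(\tau)S_t(\tau)$ in two ways, and using $e_1\T S_t(\tau)=\one\T$, gives
\begin{equation}\label{eq:syl}
\lambda_{i,t}(0)\,\Gamma_t(\tau)[i,j]-\lambda_{j,t}(\tau)\,\Gamma_{t+1}(\tau)[i,j]=\tau\alpha_{i,t}.
\end{equation}

\begin{property}\label{pr:gamma}
We have $\Gamma_t(1)[j,j]>0$ for good $j$, and $\Gamma_t(1)[j+1,j]<0$ for $j<d$.
\end{property}
\begin{proof}
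Let $j$ be good. The determinant of $J_t(\tau)$ is affine in $\tau$, so Property~\ref{pr:signs} gives $\lambda_{j,t}(\tau)\ge0$. It also gives $\lambda_{i,t}(0)>0$ for all $i$. Solve \eqref{eq:syl} for $\Gamma_t(\tau)[i,j]$ and iterate over one period. This yields
\begin{equation}\label{eq:nocross}
\Big(1-\frac{\mu_j(\tau)}{\mu_i(0)}\Big)\,\Gamma_t(\tau)[i,j]>0\qquad(i\in[d],\ 0<\tau\le1).
\end{equation}
In particular, $\mu_j(\tau)$ never equals any $\mu_i(0)$ for $\tau>0$. Since $\Gamma_t(0)=I$, inequality \eqref{eq:nocross} gives $\mu_j(\tau)<\mu_j(0)$ for small $\tau>0$. For $j<d$, continuity gives $\mu_j(\tau)>\mu_{j+1}(0)$ for small $\tau$. Both inequalities must then persist up to $\tau=1$, where \eqref{eq:nocross} gives the stated signs.
\end{proof}

\paragraph{Step 5: General Sequences}

\begin{proof}[Proof of Proposition~\ref{prop:diag}]
Let $m\to\infty$ in Step 4. The set $\mathcal S$ is compact and independent of $m$. So along a subsequence, $S_t(0)\to S_t\in\mathcal S$ and $S_t(1)\to\hat S_t\in\mathcal S$ for every $t$. For the original sequence $(J_t,g_t)$, define
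\[
\Lambda_t=S_{t+1}\inv J_tS_t,\quad \alpha_t=g_tS_{t+1}\inv e_1,\qquad
\hat\Lambda_t=\hat S_{t+1}\inv\hat J_t\hat S_t,\quad \ha_t=-g_t\hat S_{t+1}\inv e_1 .
\]
The matrices $\Lambda_t$ and $\hat\Lambda_t$ are diagonal, and the first rows of $S_t$ and $\hat S_t$ are $\one\T$. So these are bounded BLT parameters for $\Path(w)$ and its inverse. Lemma~\ref{lem:flags} and Property~\ref{pr:signs} give part (a) and the positivity of $\alpha$ and $\lambda$. By compactness, $\inf_{i,t}\alpha_{i,t}>0$.

Next, $S_{t+1}\inv\hat J_tS_t=\Lambda_t-\alpha_t\one\T$, so $\det\hat J_t=(1-\rho_t)\det J_t$. Hence $\hl_{d,t}$, $\det\hat J_t$, $1-\rho_t$ and $p_d=w(t+d,t-d)$ all have the same sign. This proves (b) and the last claim of the proposition. It remains to prove (c).

\emph{Interlacing.} Let $\Gamma_t=S_t\inv\hat S_t$, a bounded sequence. Identity \eqref{eq:syl} at $\tau=1$ passes to the limit, and so does Property~\ref{pr:gamma} with weak inequalities. For good $j$, put $x_t=\Gamma_t[j,j]\ge0$. Then
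\[
\lambda_{j,t}x_t=\hl_{j,t}x_{t+1}+\alpha_{j,t},
\]
and all terms are nonnegative and bounded. Since $\inf_t\alpha_{j,t}>0$, we get $\inf_tx_t>0$ and $\hl_{j,t}x_{t+1}\le\theta\lambda_{j,t}x_t$ for some $\theta<1$. Multiplying over $t$ gives $\lambda_j\succ\hl_j$. For $j<d$, put $y_t=-\Gamma_t[j+1,j]\ge0$. Then
\[
\hl_{j,t}y_{t+1}=\lambda_{j+1,t}y_t+\alpha_{j+1,t},
\]
and the same reasoning gives $\hl_j\succ\lambda_{j+1}$.

\emph{Separation.} Fix $r<d$. Let $\xi_t$ and $\zeta_t$ be the columns of $\epsilon_r\hat S_t^{(r)}$ indexed by $[r]$ and by $[r-1]\cup\{r+1\}$. The vector $\xi_t$ is positive. Let $h_t$ be the entrywise quotient $\zeta_t/\xi_t$. The matrix
\[
\Pi_t=(\hl_{1,t}\cdots\hl_{r,t})\inv\diag(\xi_{t+1})\inv\hat J_t^{(r)}\diag(\xi_t)
\]
is row-stochastic and satisfies $\Pi_th_t=(\hl_{r+1,t}/\hl_{r,t})\,h_{t+1}$. By Property~\ref{pr:J}(b) and compactness, the entries of a product of $d^2$ consecutive $\Pi_t$ are at least some fixed $c>0$. Such a product contracts the oscillation $\max h-\min h$ by a factor $1-c$, and no $\Pi_t$ increases it. The vectors $\xi_t$ and $\zeta_t$ are independent and $\mathcal S$ is compact, so the oscillation of $h_t$ lies between two positive constants. Therefore $\hl_r\succ\hl_{r+1}$.
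\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Let $(\alpha',\lambda')$ be other bounded parameters. Lemma~\ref{lem:sim} gives $T_t$ with $\Lambda_tT_t=T_{t+1}\Lambda'_t$ and $\one\T T_t=\one\T$. Fix $i$. The projections $E_t=T_te_ie_i\T T_t\inv$ are bounded and satisfy
\[
E_{t+1}[a,b]\,\lambda_{b,t}=\lambda_{a,t}\,E_t[a,b].
\]
Iterate this forward in time if $a<b$, and backward if $a>b$. The relations $\lambda_1\succ\dots\succ\lambda_d$ then give $E_t[a,b]=0$ for $a\ne b$. The entries $E_t[a,a]$ with $a<d$ are constant in $t$, and the trace is $1$. So $E_t=e_ae_a\T$ for one fixed $a$. Then $T_te_i$ is a multiple of $e_a$ whose entries sum to $1$. Thus $T_t$ is a constant permutation matrix.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\paragraph{Step 6: Perturbations of Constant Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The unperturbed inverse has $H^1_d=\prod_a\ha_a\prod_{a<b}(\hl_a-\hl_b)^2\ne0$. So Lemma~\ref{lem:sim} gives $T$ with $T\inv(\Lambda-\alpha\one\T)T=\hat\Lambda$, $\one\T T=\one\T$, and $\beta:=T\inv\alpha=-\ha>0$. For perturbed parameters $(\alpha',\lambda')$, the inverse is realized by $(W_t,-T\inv\alpha'_t,\one)$. Here $W_t=T\inv(\Lambda'_t-\alpha'_t\one\T)T$ is uniformly close to $\hat\Lambda$.

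(a) We solve $W_t(I+Z_t)=(I+Z_{t+1})D_t$ for bounded sequences, with $D_t$ diagonal and $Z_t$ zero on the diagonal. At $W_t=D_t=\hat\Lambda$ and $Z_t=0$, the derivative with respect to the unknowns is
\[
(\dot Z,\dot D)\mapsto\big(\hat\Lambda\dot Z_t-\dot Z_{t+1}\hat\Lambda-\dot D_t\big)_t .
\]
On an off-diagonal entry $(a,b)$, it acts as $x\mapsto(\hl_ax_t-\hl_bx_{t+1})_t$. The hypothesis and \eqref{eq:MP} give $|\hl_a|\ne|\hl_b|$, so a Neumann series inverts this operator on $\ell^\infty(\Z)$. The implicit function theorem now gives a solution with $Z_t$ and $D_t-\hat\Lambda$ uniformly small. Scale the columns of $I+Z_t$ to have sum $1$. In these bases we obtain BLT parameters uniformly close to $(\ha,\hl)$. The scales and the first $d-1$ decays keep their signs. The last decay has the sign of $\det W_t=(1-\rho'_t)\det\Lambda'_t$.

(b) Now $W_t=\hat\Lambda-(-1)^t\delta\beta\one\T$. Put $\mu=\hl_i=-\hl_d>0$ and $f(z)=\sum_a\beta_a/(z-\hl_a)$. Near $z=\mu$ we can write
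\[
\frac1{f(z)f(-z)}=-(z-\mu)^2h(z)^2,\qquad h\text{ analytic},\quad h(\mu)=(\beta_i\beta_d)^{-1/2}.
\]
Hence $\delta^2f(z)f(-z)=1$ has a solution $z=\mu+\sqrt{-1}\,\delta\sqrt{\beta_i\beta_d}+O(\delta^2)$. Put
\[
y=\delta(zI+\hat\Lambda)\inv\beta,\qquad x=-\delta(\one\T y)(zI-\hat\Lambda)\inv\beta .
\]
Then $\one\T x=1$, and $s_t=z^t(x+(-1)^ty)$ is a nonzero solution of $s_{t+1}=W_ts_t$. So $M=W_1W_0$ has the nonreal eigenvalues $z^2$ and $\bar z^2$. Let $\mathcal V$ be their real invariant plane. The other eigenvalues are near the distinct positive numbers $\hl_a^2\neq\mu^2$, for $a\notin\{i,d\}$.

Suppose that the inverse has bounded parameters of degree $d$, with decays $\ell_{a,t}$. Its minor $H^1_d(t)$ is $2$-periodic and, for small $\delta$, nonzero. So Lemma~\ref{lem:sim} gives $T_t$ with $W_tT_t=T_{t+1}\diag(\ell_t)$ and $\one\T T_t=\one\T$. For $E=T_0e_ae_a\T T_0\inv$, the matrices $M^kEM^{-k}=T_{2k}e_ae_a\T T_{2k}\inv$ are bounded over $k\in\Z$. In an eigenbasis of $M$, the entries of $E$ that link eigenvalues of different modulus must therefore vanish. Since $E$ has rank one, $T_0e_a$ lies in $\mathcal V$ or in its invariant complement. Exactly two columns of $T_0$ thus lie in $\mathcal V$. For each of them,
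\[
\prod_{t=0}^{2k-1}\ell_{a,t}=\one\T M^kT_0e_a=c\,|z|^{2k}\cos(k\phi+\psi),
\]
with $c\ne0$ and $\phi=\arg z^2\notin\pi\Z$. This is negative for some $k\ge1$. So two of the decay sequences take negative values.
\end{proof}

\paragraph{Step 7: Finite Matrices}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Lemma~\ref{lem:weights} gives the equivalence of (b) and (c), and the uniqueness of $w$. The paths that contribute to $\Path(w)[1{:}n,1{:}n]$ stay inside $[n]^2$. So (a) implies (c) by Propositions~\ref{prop:tri}--\ref{prop:unique}.

Assume (c). Extend $w$ to $\Z$ by giving weight $1$ to all new positions of height at most $2d$, and weight $0$ to the others. By linearity in the first entry,
\[
\det J_t=p_1\cdots p_d+q_0\det J_t[2{:}d,2{:}d].
\]
The last block again has the form \eqref{eq:J}, so induction gives $\det J_t\ge q_0\cdots q_{d-1}$. The extended weights are therefore admissible, and Propositions~\ref{prop:diag} and~\ref{prop:tri} give (a).

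For the last claim, cut each path at its returns to the diagonal. This gives $\Path(w)=(I-F)\inv$, where $F$ is strictly lower-triangular with
\[
F[j,k]=\Path(w')[j-1,k]\,w(k+1,k),\qquad w'(j,k)=w(j+1,k).
\]
This is \eqref{eq:closed} with $C'=\Path(w')$ and $D=\diag(w(k+1,k))_k$. So the stated family is inversion-closed. Conversely, let $C\neq I$ belong to any inversion-closed family. By induction on the size, $C'=\Path(w')$ with $w'$ positive up to some height $m-1$ and zero above. Reading the same identity backward gives $C=\Path(w)$ with $w$ positive up to height $m$ and zero above. Then (c) holds with $d=\lceil m/2\rceil$.
\end{proof}

\paragraph{Step 8: Optimal Mechanisms}
We use a standard expansion of the minors of an inverse; compare~\cite{Fomin}. For an invertible symmetric matrix $N$, distinct indices $j_a$, and distinct indices $k_b$,
\begin{equation}\label{eq:paths}
\det N\cdot\det\big(N\inv[j_a,k_b]\big)_{a,b=1}^r=\sum_{\mathcal P}\operatorname{sgn}(\mathcal P)\,\det N[\mathcal P^c,\mathcal P^c]\prod_{xy\in\mathcal P}(-N[x,y]).
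\end{equation}
The sum is over systems $\mathcal P$ of vertex-disjoint simple paths, possibly of length zero, that join the $j_a$ to the $k_b$. The sign is that of the induced permutation, the product is over edges, and $\mathcal P^c$ is the set of unused vertices. To obtain \eqref{eq:paths}, border $N$ with the columns $e_{k_b}$, the rows $e_{j_a}\T$ and a zero corner. By a Schur complement, the bordered determinant is $(-1)^r$ times the left side. Expanding it over permutations, and grouping the terms by the cycles that meet the border, gives $(-1)^r$ times the right side.

\begin{proposition}\label{prop:grid}
Let $Q$ be an $n\times n$ positive definite tridiagonal matrix with negative entries next to the diagonal. Let $a_1,\dots,a_d>0$, and let $s_1,\dots,s_d>0$ be distinct. Write
\[
\textstyle\sum_{i=1}^da_i(Q+s_iI)\inv=C\T C
\]
with $C$ lower-triangular and of positive diagonal. Then $C$ satisfies the rank and sign conditions of Theorem~\ref{thm:equiv}(b).
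\end{proposition}
\begin{proof}
Put $\Sigma=C\T C$. Then $\Sigma[{>}t,{\le}t]=C[{>}t,{>}t]\T\,C[{>}t,{\le}t]$. The corresponding block of the inverse of a tridiagonal matrix has rank at most one. This gives the rank bound.

Rescale so that $\sum_ia_i=1$. Lanczos tridiagonalization of $\diag(s_i)$, started at $(\sqrt{a_i})_i$, gives a positive definite tridiagonal $Q'$ with $e_1\T(xI+Q')\inv e_1=\sum_ia_i/(x+s_i)$. Its entries next to the diagonal are nonzero, and we may take them negative. The matrix $N=Q\otimes I+I\otimes Q'$ is positive definite. Its off-diagonal entries are negative on the edges of the grid $[n]\times[d]$ and zero elsewhere. Identify $[n]$ with the bottom row $[n]\times\{1\}$. Then $\Sigma$ is the bottom block of $N\inv$, so $\Sigma\inv$ is the Schur complement of $N$ onto the bottom row.

Fix a central minor $\Delta(j,k)=H^e_r(t)$. Let $C_j=C[1{:}j,1{:}j]$, and let $N_j$ be $N$ with the bottom vertices $j+1,\dots,n$ deleted. The leading $j\times j$ block of $\Sigma\inv$ equals $(C_j\T C_j)\inv$. It is also the Schur complement of $N_j$ onto its bottom row. Hence $C_j\T C_j$ is the bottom block of $N_j\inv$. The rows $\mathcal I=\{t+e,\dots,j\}$ of our minor form a final segment of $[j]$, so
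\[
(C_j\T C_j)[\mathcal I,:]=C_j[\mathcal I,\mathcal I]\T\,C_j[\mathcal I,:].
\]
Therefore $\Delta(j,k)$ has the sign of $\det(N_j\inv[t+e+a,t-b])_{a,b=0}^{r-1}$.

Apply \eqref{eq:paths} to $N_j$. By planarity, disjoint paths must join $t-b$ to $t+e+b$ for every $b$. So every path system in the grid contributes a positive term, and $\Delta(j,k)\ge0$. If $r\le d$, at least one system exists: the $b$th path climbs to row $b+1$, runs across, and descends. In that case $\Delta(j,k)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For probability vectors $u,v\in\R^n$, put $U=\diag(u)$, $V=\diag(v)$ and $M=U^{1/2}AV^{1/2}$. Let $\varphi(u,v)$ be the sum of the singular values of $M$. Every factorization satisfies $\varphi(u,v)\le\|U^{1/2}B\|_{\mathrm F}\|CV^{1/2}\|_{\mathrm F}$. Thus $\varphi(u,v)$ is a lower bound on the max loss, and also on the Frobenius loss when $u$ is uniform. Maximize $\varphi$ over $(u,v)$ in the first case, and over $v$ with $u$ uniform in the second.

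\emph{The maximizer is positive.} Suppose that $u>0$ and that $v$ has a zero entry. Then $MM\T$ is singular. Replace $v$ by $(1-\delta)v+\delta\one/n$. By Weyl's inequality, each eigenvalue $x$ of $MM\T$ becomes at least $(1-\delta)x+c\delta$, with $c>0$. So $\varphi$ gains at least $\sqrt{c\delta}-O(\delta)$, and $v$ was not a maximizer. This settles the Frobenius case.

For the max loss, let $\varphi_n$ be the maximum in size $n$. We argue by induction, the case $n=1$ being trivial. Take a positive maximizer in size $n-1$, split the last entry of $u$ into two halves, and append $v_n=0$. The value is still $\varphi_{n-1}$, so the previous paragraph gives $\varphi_n>\varphi_{n-1}$. On the other hand, suppose that $v_k=0$, and delete column $k$ of $\Apre$. If $k>1$, rows $k-1$ and $k$ become equal and can be merged by adding their weights. If $k=1$, the first row vanishes. In both cases $\varphi(u,v)\le\varphi_{n-1}$. A zero entry of $u$ is handled symmetrically. So every maximizer in size $n$ is positive.

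\emph{An optimal factorization.} At the maximizer $M$ is invertible. Put $Q=(M\T M)\inv$ and $\Sigma=V^{-1/2}Q^{-1/2}V^{-1/2}$. Differentiating $\varphi=\operatorname{tr}(M\T M)^{1/2}$ gives
\[
2\,\partial\varphi/\partial v_k=\Sigma[k,k],\qquad 2\,\partial\varphi/\partial u_j=(A\Sigma\inv A\T)[j,j].
\]
The $v$-average of the first quantities and the $u$-average of the second both equal $\varphi$. By stationarity, $\Sigma[k,k]=\varphi$ for all $k$. For the max loss, also $(A\Sigma\inv A\T)[j,j]=\varphi$ for all $j$. Write $\Sigma=C\T C$ with $C$ lower-triangular and of positive diagonal, and let $B=AC\inv$. In both cases the loss equals $\varphi$, so this factorization is optimal.

\emph{Its structure.} The matrix $M\inv$ is lower bidiagonal, with positive diagonal and negative subdiagonal. So $Q=M\inv(M\inv)\T$ is as in Proposition~\ref{prop:grid}. For $x>0$,
\[
x^{-1/2}=\int_0^\infty\frac{1+s}{x+s}\cdot\frac{ds}{\pi\sqrt s\,(1+s)},
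\]
and the second factor is a probability measure. The mean of a bounded random vector in $\R^n$ lies in the convex hull of its range. Applying this at the eigenvalues of $Q$ gives an exact finite sum $Q^{-1/2}=\sum_{i=1}^da_i(Q+s_iI)\inv$, with $a_i>0$ and distinct $s_i>0$.

Proposition~\ref{prop:grid} thus applies to $CV^{1/2}$. Positive row and column scalings preserve ranks and signs of minors. So $C_0=D\inv C$ lies in $\mathcal B^d_n$, where $D$ is the diagonal part of $C$. Finally, if $d>\lfloor n/2\rfloor$, then Theorem~\ref{thm:equiv}(b) also holds with $\lfloor n/2\rfloor$ in place of $d$.
\end{proof}

\section{Differentiable Algorithms for Inverse BLTs}\label{sec:algo}

On a finite horizon the inverse parameters are not unique, and we can exploit this. Any positive flags at the two ends of the horizon can replace the eigenvectors of Step 3.

\paragraph{Algorithm 1}
The input is the array of weights of $C\in\mathcal B^d_n$, which \eqref{eq:w} expresses in terms of $C$. Extend it as in Step 7, and form $\hat J_t$ and $g_t$ for $1\le t<n$.
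\begin{enumerate}
\item Let $X_1$ be the $d\times(d-1)$ matrix with entries $X_1[a,i]=a^{i-1}$, and let $Y_n=X_1\T$.
\item Factor $Y_n\hat J_{n-1}\cdots\hat J_1X_1=LU$ without pivoting. Replace $X_1$ by $X_1U\inv$ and $Y_n$ by $L\inv Y_n$.
\item Compute $X_{t+1}=\hat J_tX_t$ and $Y_t=Y_{t+1}\hat J_t$ for $t<n$, and then $z_t=e_1-X_tY_te_1$ for $t\le n$.
\item For $1\le t<n$ and $i<d$, return
\[
\hl_{i,t}=\frac{X_{t+1}[1,i]}{X_t[1,i]},\quad
\ha_{i,t}=-g_tX_{t+1}[1,i]\,Y_{t+1}[i,1],\quad
\hl_{d,t}=\frac{(\hat J_tz_t)[1]}{z_t[1]},\quad
\ha_{d,t}=-g_tz_{t+1}[1].
\]
\end{enumerate}

\begin{corollary}
Algorithm 1 returns BLT parameters for $C\inv$ with $\ha_{i,t}<0$ for all $i$, $\hl_{i,t}>0$ for $i<d$, and $\hl_{d,t}\ge0$. It uses $O(nd^2+d^3)$ arithmetic operations and never divides by zero. In particular, its output is a smooth rational function of the weights, including where $\rho_t=1$.
\end{corollary}
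\begin{proof}
The initial flags are positive, because their minors are Vandermonde determinants. By Property~\ref{pr:J}(b), the flags of $X_t$ and $Y_t$ are positive for all $t$. By Cauchy--Binet the factorization in line 2 exists. It leaves the flags unchanged and ensures that $Y_tX_t=I$.

Let $S_t$ be the oriented matrix of the two flags at time $t$. The columns of $X_t$ are nonzero multiples of the first $d-1$ columns of $S_t$. The rows of $Y_t$ are the reciprocal multiples of the first $d-1$ rows of $S_t\inv$. Hence $z_t=S_t\inv[d,1]\,S_te_d$, and $z_t[1]>0$. Since $\hat J_t$ maps $\ker Y_t$ into $\ker Y_{t+1}$, the matrix $S_{t+1}\inv\hat J_tS_t$ is diagonal. Line 4 lists its diagonal entries and the entries of $-g_tS_{t+1}\inv e_1$. The signs follow from Lemma~\ref{lem:flags} and Property~\ref{pr:signs}. Each time step costs $O(d^2)$ because $\hat J_t$ is tridiagonal.
\end{proof}

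\section{Discussion and Open Problems}

The inversion theorem for BLTs does not require Toeplitz structure. Positivity of finitely many minors per step gives decoupled inverse buffers, their signs, their uniqueness and their interlacing. Theorem~\ref{thm:equiv} identifies the largest class that is closed under inversion in the sense of \eqref{eq:closed}. Theorems~\ref{thm:sharp} and~\ref{thm:opt} give two reasons to impose $\rho_t\le1$, whose strict Toeplitz version was observed in practice in~\cite{MP}. Beyond this threshold the sign pattern can be destroyed by arbitrarily small perturbations, and within it there is already an optimal mechanism.

Several questions remain. Regularity is sufficient for the sign pattern in Theorem~\ref{thm:main}, but we have not characterized all time-varying BLTs whose inverses have that pattern. Our analysis of Algorithm 1 is in exact arithmetic, and its floating-point behavior needs separate study. Finally, Theorem~\ref{thm:opt} allows degree up to $n/2$ and assumes a single participation. We do not know whether the best mechanism with a prescribed number of buffers, or with several participations, has the same structure.

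\end{document}
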